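# The Information Cost of Meta Learning a Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information-theoretic generalization bound can explain the benefit of meta-learning only if some accurate meta-learner reveals little about its training tasks. We determine when this is possible for tasks that share a $k$-dimensional linear representation of $D$-dimensional inputs, without assumptions on the input distributions. Suppose that the mutual information (MI) between the meta-learner output and each individual task is uniformly bounded. We show that the minimax risk then *equals* that of learning every task from scratch, however many tasks are available. This holds for general bounded losses and task-specific heads, with no restriction on the base-learner. For halfspace heads, we also find what a given amount of conditional mutual information (CMI) can achieve. With $M$ samples per task and $j$ bits about the selection of tasks, the optimal noiseless error is of order $\min\{1,\frac kM(1+\frac D{k+j})\}$, as if only $j$ tasks had been observed. The CMI about the selection of both tasks and samples has a threshold at $kD$ bits, up to logarithmic factors. Below it, meta-learning gains at most a constant factor. Above it, nearly the full benefit is available.

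## I. Introduction

A meta-learner uses data from $N$ related tasks to select a hyperparameter $U$, which a base-learner then uses to learn a new task from $M$ samples [1]. The standard example is a shared linear representation [2], [3]. If all tasks can be solved by halfspaces in a common $k$-dimensional projection of $\mathbb R^D$, meta-training lowers the number of samples needed for a new task from order $D$ to order $k$. This requires no assumption on the input distributions [4].

Information-theoretic analyses aim to explain such gains through the dependence of $U$ on the meta-training data. This dependence has been measured by the MI and the individual-task MI (ITMI) [5], [6], and by the divergence from a hyper-prior [7], [8]. Rezazadeh, Jose, Durisi and Simeone [9] extended the CMI framework of [10] to meta-learning. They observed that their bound is always finite, and that it improves on the MI and ITMI bounds in a numerical example. This raises the question studied here: how much of the benefit of meta-learning can each kind of bound certify, if the algorithms are chosen in its favor?

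*Related Work:* Hellström and Durisi [11] tightened the bound of [9] and applied it to representation learning. Limitations of information measures have mostly been studied for a single task. One-dimensional thresholds already cause difficulties for MI bounds [12], PAC-Bayes bounds [13] and differential privacy [14], [15]. The privacy result extends to general classification problems [16], and direct-sum results appear in [17], [18]. In contrast, every VC class can be learned with small CMI [19].

These limitations do not settle our question, because the base-learner has data of its own and may use them freely. In particular, it can learn a threshold without help. The closest result is the lower bound of Alon, Bassily and Moran [20] for private learning with $M$ public samples. It gives an error of order $1/M$, which is no more than what is paid when the representation is known. Lower bounds for private meta-learning are proved in [21] for certain indexed estimation and classification problems. Those bounds vanish as $N$ grows.

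*Contributions:* We prove three results, whose lower bounds hold for every $N$.

1. Under bounded ITMI, the minimax risk of meta-learning a linear representation equals the minimax risk without meta-training (Theorem 1). Hence bounds based on the MI, the ITMI or the expected divergence from a hyper-prior cannot certify any distribution-free gain, even by a constant factor.
2. For halfspace heads, we determine the optimal risk under a budget on the CMI about task selection, up to universal constants, with and without label noise (Theorem 2). The same formula gives the minimax risk of differentially private meta-learning.
3. For the environment-level CMI of [9], we show that order $kD$ bits are necessary to improve on the single-task rate. Up to logarithmic factors, they also suffice for the optimal rate (Theorem 3).

We end this section with the origin of the tools. Ramsey's theorem was used for lower bounds of this type in [13]–[16]. We apply it to second moments, in the manner of Ryll-Nardzewski's theorem on spreadable sequences [22], which loses no constant in the risk. We combine it with a construction that places arbitrarily many copies of any single-task problem under one representation. The passage from membership tests to CMI follows Attias et al. [23]. The upper bound of Theorem 2 uses the reduction to multitask learning in [4], and that of Theorem 3 adapts boosting [24].

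## II. Problem Definition

A sample is a pair $(x,y)\in\mathbb R^D\times\mathcal Y$. Predictions lie in a compact metric space $\hat{\mathcal Y}$, and the loss $\ell:\hat{\mathcal Y}\times\mathcal Y\to[0,1]$ is continuous in its first argument. A *task* is a finitely supported distribution of samples. An *environment* is a distribution $P_T$ on a finite set of names, each of which carries a task. We use the same symbol for a name and its task. Finite supports avoid measurability questions and only strengthen the lower bounds. Logarithms are to base 2, and $\asymp$ denotes equality up to universal constant factors.

*Base-learner:* The base-learner $P_{W|Z^M,U}$ maps a hyperparameter and $M$ samples to a predictor $W:\mathbb R^D\to\hat{\mathcal Y}$. We write $\mathrm L(u,\tau)$ for its expected test loss on task $\tau$, given the hyperparameter $u$ and $M$ independent samples from $\tau$.

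*Meta-learner:* Tasks $T_1,\dots,T_N$ are drawn independently from $P_T$, and $Z_i^M$ consists of $M$ independent samples from $T_i$. The meta-learner $P_{U|Z^M_{1:N}}$ takes values in an arbitrary measurable space. A *system* consists of a meta-learner and a base-learner. Its average meta-generalization loss is $\mathbb E[\mathrm L(U,T)]$, where $T\sim P_T$ is a fresh task.

*Shared representations:* Let $\mathcal F$ be a class of *heads* $f:\mathbb R^k\to\hat{\mathcal Y}$. For $B\in\mathbb R^{k\times D}$, define
$$
b(B,\tau)=\inf_{f\in\mathcal F}\mathbb E_\tau[\ell(f(BX),Y)],\qquad b(\tau)=\inf_B b(B,\tau).
$$
We make two assumptions.

- **(H1)** If $f\in\mathcal F$ and $G$ is an invertible $k\times k$ matrix, then $f\circ G\in\mathcal F$.
- **(H2)** For every task $\tau$, the function $b(\cdot,\tau)$ is upper semicontinuous.

Condition (H2) holds whenever the heads are continuous. Thus both conditions hold for clipped linear heads, and for continuous neural network heads whose first layer is fully connected and unconstrained. They also hold for halfspaces (Section V).

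A task is *realizable* if $b(\tau)=0$. It is *well specified* if $b(\tau)$ is the smallest loss of any predictor. Throughout, tasks are restricted to one of three classes: realizable tasks, well-specified tasks, or all tasks.

For an injective linear map $A$, let $A\tau$ be the law of $(AX,Y)$. Then
$$
b(B,A\tau)=b(BA,\tau),\qquad b(A\tau)=b(\tau), \tag{1}
$$
and such maps preserve each of the three classes.

*Risk:* A set of tasks, or an environment, is *$\eta$-shared* if one matrix $B$ satisfies $b(B,\tau)\le b(\tau)+\eta$ for all its tasks. Let $e(u,\tau)=\mathrm L(u,\tau)-b(\tau)$. The *risk* of a system is
$$
\mathcal E=\inf_{\eta>0}\ \sup_{P_T\ \eta\text{-shared}}\mathbb E[e(U,T)].
$$

A *rule* is a base-learner without a hyperparameter. We write $\mathcal E_0(d)$ for the minimax excess loss of rules on tasks with inputs in $\mathbb R^d$:
$$
\mathcal E_0(d)=\inf_{\text{rule}}\ \sup_\tau\ e(\text{rule},\tau).
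$$
Thus $\mathcal E_0(D)$ is the risk of learning from scratch.

## III. Information Measures for Meta-Learning

### A. The Meta-Supersample

In the construction of [9], the meta-supersample $\tilde Z$ comes from $N$ pairs of independent tasks, with $M$ pairs of independent samples per task. Independent fair bits $R=(R_i)$ select one task from each pair of tasks. Independent fair bits $S=(S_i^j)$ then select one sample from each pair of samples. The meta-learner receives the selected data. Define
$$
\mathsf I_i=\sup_{P_T}I(U;Z_i^M),\qquad
\mathsf C_R=\sup_{P_T}I(U;R\mid\tilde Z),\qquad
\mathsf C_{RS}=\sup_{P_T}I(U;R,S\mid\tilde Z).
$$

The first quantity is the worst-case ITMI of [5]. It is finite if $I(U;Z^M_{1:N})$ is uniformly bounded. It is therefore also finite if the expected divergence of $P_{U|Z^M_{1:N}}$ from a hyper-prior is uniformly bounded, even when the hyper-prior depends on the environment.

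The third quantity controls the environment-level term $\sqrt{2(\ln 2)\,I(U;R,S\mid\tilde Z)/N}$ of [9, Thm. 1]. The variant $I(U;R\mid\tilde Z,S)$ used in [11] lies between the two CMI terms above.

### B. Exposed Tasks

A *test* is a measurable function $\phi(u,\tau)\in\{0,1\}$, which may depend on the environment. Let $\mu(\alpha)$ be the supremum of
$$
\sum_{i=1}^N\Pr[\phi(U,T_i)=1]
$$
over environments and tests such that $\Pr[\phi(U,T)=1]\le\alpha$ for a fresh task $T$. The *exposure* of the meta-learner is
$$
\mu=\lim_{\alpha\downarrow0}\mu(\alpha).
$$
It is the expected number of training tasks that can be recognized from $U$ at a vanishing false-positive rate.

**Lemma 1.** *The exposure satisfies the following bounds.*

1. *$\mu\le\#\{i:\mathsf I_i=\infty\}$.*
2. *$\mu\le\mathsf C_R$.*
3. *$\mu\le N\delta$ if the meta-learner is $(\varepsilon,\delta)$-differentially private, with $\varepsilon<\infty$, under replacement of one data set $Z_i^M$.*

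*Proof:* See Appendix A. ∎

## IV. Lower Bounds on $\mathcal E$

### A. Main Result

**Theorem 1.** *Assume (H1) and (H2). For all $N,M\ge1$, every system and every integer $1\le n\le D$,*
$$
\mathcal E\ \ge\ \mathcal E_0(\lfloor D/n\rfloor)-\frac\mu n. \tag{2}
$$
*For realizable or well-specified tasks,*
$$
\mathcal E\ \ge\ \Big(1-\frac\mu n\Big)\mathcal E_0(\lfloor D/n\rfloor). \tag{3}
$$
*In particular, for each of the three task classes,*
$$
\inf\{\mathcal E:\ \mathsf I_1,\dots,\mathsf I_N<\infty\}=\mathcal E_0(D). \tag{4}
$$

The proof, given in Appendix D, uses the two propositions of the next subsection.

By (4), a system that improves at all on learning from scratch has arbitrarily large MI and ITMI bounds on some environments. The proof shows that these environments can be taken $\eta$-shared for any $\eta>0$. The meta-learner need not output a matrix, and the base-learner need not output a predictor of the form $f\circ B$.

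Identity (4) also holds for the usual criterion of [1], which is the worst case over all environments of
$$
\mathbb E[\mathrm L(U,T)]-\inf_B\mathbb E[b(B,T)].
$$
Indeed, this worst case is at least $\mathcal E$ for every system. For a rule, it is at most $\sup_\tau e(\text{rule},\tau)$.

### B. Nested Tasks and Flat Loss Profiles

The first proposition gives a sequence of tasks that share a representation, although each task is as hard, given its predecessors, as an unrelated one.

**Proposition 1.** *Let $\pi$ be a finitely supported distribution on tasks with inputs in $\mathbb R^d$. Let $\sigma_1,\sigma_2,\dots$ be independent with law $\pi$, and let $\eta>0$. There are invertible matrices $A_t$, each a function of $\sigma_1,\dots,\sigma_{t-1}$, such that $\{A_1\sigma_1,\dots,A_t\sigma_t\}$ is $\eta$-shared for every $t$ and every outcome.*

*Proof:* See Appendix B. ∎

On such a sequence, any system has high loss beyond its last training task. To do well on average, its loss must therefore change along the sequence. The second proposition shows that, on a suitable subsequence, a change can occur only at a training task. The change then reveals that task.

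We state it abstractly, since we will apply it both to tasks and to samples. Fix integers $n,K\ge1$ and $v\in[0,1]$. A *site* is a pair $(c,t)\in[n]\times\mathbb N$, with *chain* $c$ and *position* $t$. Suppose that for every list $\mathbf a$ of $K$ sites, called *records*, we have $[0,1]$-valued random variables $Y^{\mathbf a}(c,t)$, one per site. Assume that
$$
\mathbb E\big[Y^{\mathbf a}(c,t)\,\big|\,Y^{\mathbf a}(c,s),\ s<t\big]\ge v \tag{5}
$$
whenever $t$ exceeds the position of every record in chain $c$.

Given finite sets $\Lambda_c\subset\mathbb N$, an integer $w$ and $\theta>0$, consider a site $(c,t)$ with $t\in\Lambda_c$. Take the $w$ elements of $\Lambda_c$ immediately before $t$ and the $w$ elements immediately after it. The site is *flagged* if both sets exist and the averages of $Y^{\mathbf a}(c,\cdot)$ over them differ by more than $\theta$.

**Proposition 2.** *For every $\alpha>0$, there are $\theta$, $w$ and sets $\Lambda_1,\dots,\Lambda_n$ of equal size with the following property. Fix the chains of the records arbitrarily, and draw their positions independently and uniformly from the corresponding sets $\Lambda_c$. Then, for every chain $c$, the expected fraction of flagged sites in $\{c\}\times\Lambda_c$ is at most $\alpha$, and*
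$$
\mathbb E\Big[\frac1{|\Lambda_c|}\sum_{t\in\Lambda_c}Y^{\mathbf a}(c,t)\Big]\ \ge\ v\Pr[\text{no record in chain }c\text{ is flagged}]-\alpha. \tag{6}
$$

*Proof:* See Appendix C. ∎

By averaging, both conclusions also hold when the chains of the records are random.

## V. Example: Halfspace Heads

Let $1\le k\le D$, and consider the zero-one loss with heads $z\mapsto\mathbb 1\{\langle a,z\rangle\ge a_0\}$. Condition (H1) is immediate. Every halfspace labeling of a finite set can be realized with no point on the boundary. It therefore survives small changes of $B$, which gives (H2).

The classical single-task rates [25], [26, Ch. 14], [27, Ch. 5] are
$$
\mathcal E_0(d)\asymp
\begin{cases}
\min\{1,d/M\}&\text{for realizable tasks},\\
\min\{1,\sqrt{d/M}\}&\text{for the other two classes}.
\end{cases} \tag{7}
$$
The lower bounds use tasks supported on a shattered set, and such tasks are well specified. Define
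$$
\Phi(j)=\min\Big\{1,\ \frac kM\Big(1+\frac D{k+j}\Big)\Big\}.
$$

**Theorem 2.** *Let $N,M\ge1$ and $0\le j\le N$. Impose any one of the following constraints on the meta-learner:*

- *(a) $\mathsf C_R\le j$, or alternatively $\sup_{P_T}I(U;R\mid\tilde Z,S)\le j$;*
- *(b) $\mathsf I_i<\infty$ for all but at most $j$ indices $i$;*
- *(c) $(\varepsilon,j/N)$-differential privacy, for any fixed $0\le\varepsilon<\infty$.*

*Then $\inf\mathcal E\asymp\Phi(j)$ for realizable tasks, and $\inf\mathcal E\asymp\sqrt{\Phi(j)}$ for the other two classes.*

*Proof:* See Appendix E. ∎

The rate is attained by storing $\lfloor j\rfloor$ data sets and discarding the others. No processing of the remaining tasks improves it by more than a constant factor. Case (b) covers PAC-Bayes methods with uniformly bounded expected divergence from a hyper-prior fitted to $j$ held-out tasks.

The CMI of [9] also charges for the selection of samples. This changes the trade-off into a threshold.

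**Theorem 3.** *For realizable tasks and all $N,M\ge1$, every system satisfies*
$$
\mathcal E\ \ge\ \min\Big\{1,\frac D{2M}\Big\}\Big(\frac14-\frac{\mathsf C_{RS}}{2kD}\Big). \tag{8}
$$
*Conversely, there are a universal constant $C$ and $N_0\le D(2M)^C$ such that, for $N\ge N_0$, a system that reads only the first $N_0$ data sets achieves*
$$
\mathsf C_{RS}\le CkD\log(2M)\log(2MD),\qquad
\mathcal E\le\frac{Ck\log^2(2M)}M.
$$
*On a new task, its base-learner has CMI at most $Ck\log^2(2M)$ given $U$. On $0$-shared environments, its expected training loss on a new task is at most $2/M$.*

*Proof:* See Appendix F. ∎

For this system, the environment-level term of [9] vanishes as $N\to\infty$. The CMI bound then certifies a meta-generalization loss of $O(\sqrt{k/M}\log(2M))$, independently of $D$. By (4) and (7), no MI or ITMI bound can certify a small worst-case loss when $M$ is much smaller than $D$.

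The table collects the realizable results, with rates capped at one.

| Constraint on the meta-learner | Optimal risk |
|---|---|
| Bounded MI or ITMI | exactly $\mathcal E_0(D)\asymp D/M$ |
| $\mathsf C_R\le j$, or privacy with $N\delta=j$ | $\asymp\frac kM\big(1+\frac D{k+j}\big)$ |
| $\mathsf C_{RS}\le kD/4$ | $\asymp D/M$ |
| $\mathsf C_{RS}\le CkD\log(2M)\log(2MD)$, with $N\ge N_0$ | $k/M$, up to logarithmic factors |

The proof of (8) is local, so it also applies to nonlinear representations. Consider classifiers $\mathbb 1\{F(x;\beta)\ge0\}$, where $\beta$ collects both the shared and the task-specific parameters.

**Corollary 1.** *Suppose that $F(x_l;\beta_0)=0$ for $l=1,\dots,m$, and that $F$ is continuously differentiable near each $(x_l,\beta_0)$. Suppose also that $\nabla_xF(x_l;\beta_0)\ne0$ and that the vectors $\nabla_\beta F(x_l;\beta_0)$ are linearly independent. Over environments consisting of one task realizable by this model, every system with uniformly bounded ITMI has worst-case error at least*
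$$
\tfrac14\min\{1,m/(2M)\}.
$$

*Proof:* See Appendix F. ∎

Shared parameters count towards $m$ in the same way as task-specific ones, however large $N$ is.

## VI. Conclusion

For distribution-free learning of a linear representation, bounded MI or ITMI removes the whole minimax benefit of meta-learning. Bounded CMI does not, and for halfspace heads we have determined how many bits the benefit costs. The hard environments have extremely ill-conditioned inputs or extremely small margins, so the results do not exclude useful MI bounds under conditioning or margin assumptions. It remains open to quantify the trade-off under such assumptions, and to remove the logarithmic factors in Theorem 3.

## Appendix A: Proof of Lemma 1

Fix an environment and a test with false-positive rate at most $\alpha\le1/2$. Put $p_i=\Pr[\phi(U,T_i)=1]$.

*Part 1.* The variables $T_i$, $Z_i^M$, $U$ form a Markov chain. Data processing through the test gives
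$$
\mathsf I_i\ge I(U;T_i)\ge p_i\log(1/\alpha)-1. \tag{9}
$$
If $\mathsf I_i<\infty$, then $p_i\to0$ uniformly as $\alpha\to0$.

*Part 2.* Given $\tilde Z$, the names of the $2N$ tasks are independent of $(U,R)$. We may therefore add them to the conditioning. The bits $R_i$ remain independent, so the CMI is at least the sum of the information terms for the individual bits.

Estimate $R_i$ by applying $\phi$ to both tasks in the $i$th pair. Choose a task if it alone is accepted, and abstain otherwise. The unselected task is independent of $U$. Hence the estimate $\hat R_i$ is wrong with probability at most $\alpha$, and abstains with probability at most $1-p_i+\alpha$. Conditioning on the indicator of a wrong estimate gives
$$
1-H(R_i\mid\hat R_i)\ge p_i-\alpha-h(\alpha), \tag{10}
$$
where $h$ is the binary entropy. Thus $\sum_ip_i\le\mathsf C_R+N(\alpha+h(\alpha))$.

*Part 3.* Replacing $Z_i^M$ by the data set of a fresh task makes the output independent of $T_i$. Privacy gives $p_i\le\exp(\varepsilon)\alpha+\delta$.

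In each part, let $\alpha\to0$. ∎

## Appendix B: Proof of Proposition 1

Call a subset of $\mathbb R^{k\times d}$ *regular* if it is nonempty, open and invariant under left multiplication by invertible matrices.

We first claim that, for regular sets $O,O^{(1)},\dots,O^{(r)}$, there is an invertible $A$ such that
$$
\{B\in O:\ BA\in O^{(i)}\}\ne\emptyset\qquad\text{for every }i. \tag{11}
$$

If $d\le k$, the matrices of rank $d$ are dense and form a single orbit. Every regular set contains this orbit, so $A=I$ works.

If $d>k$, choose $B_i\in O^{(i)}$ whose first $k$ columns form an invertible matrix $G_i$. This is possible by openness. Choose $B_0\in O$, and let $P$ be the $d\times d$ matrix whose first $k$ rows are $B_0$ and whose other rows vanish. Then
$$
B_iP=G_iB_0\in O.
$$
For all sufficiently small $s>0$, the matrix $P+sI$ is invertible and $B_i(P+sI)\in O$ for every $i$. Taking $A=(P+sI)^{-1}$ proves (11).

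By (H1) and (H2), each set
$$
O(\sigma)=\{B:\ b(B,\sigma)<b(\sigma)+\eta\}
$$
is regular. Start from $O_0=\mathbb R^{k\times d}$. Given $O_{t-1}$, obtain $A_t$ by applying (11) to $O_{t-1}$ and the finitely many sets $O(\sigma)$ with $\sigma$ in the support of $\pi$. Then put
$$
O_t=\{B\in O_{t-1}:\ BA_t\in O(\sigma_t)\}.
$$
This set is regular for every value of $\sigma_t$. By (1), any $B\in O_t$ shows that the first $t$ tasks are $\eta$-shared. ∎

## Appendix C: Proof of Proposition 2

Set $\theta=\alpha/(4K)$. Choose $w$, and then an integer $\lambda\ge w$, so that
$$
\frac6{w\theta^2}\le\frac\alpha2,\qquad
(K+2)\sqrt{\frac6w}\le\frac\alpha4,\qquad
\frac{4K^2w}\lambda\le\frac\alpha2. \tag{12}
$$

*Choice of the sets.* Write $\mathbf a=((c_i,t_i))_{i\le K}$, and consider the integer
$$
\big\lfloor w\,\mathbb E[Y^{\mathbf a}(c,t)Y^{\mathbf a}(c,t')]\big\rfloor. \tag{13}
$$
Color each set $\{s_1<\dots<s_{K+2}\}\subset\mathbb N$ by the list of the values (13). The list ranges over all chains $c_1,\dots,c_K,c$ and all ways of choosing $t_1,\dots,t_K,t,t'$ among $s_1,\dots,s_{K+2}$, with repetition allowed.

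There are finitely many colors, so Ramsey's theorem gives an infinite monochromatic set. On this set, (13) depends only on the chains and on the relative order, including ties, of $t_1,\dots,t_K,t,t'$. For a tuple with ties, this follows by adding larger elements to reach $K+2$ distinct positions.

Let $\Lambda_1,\dots,\Lambda_n$ be consecutive disjoint blocks of $\lambda$ elements of the monochromatic set.

*Averages within a gap.* Fix $\mathbf a$ with $t_i\in\Lambda_{c_i}$, and fix $c$. Distances in $\Lambda_c$ are measured by rank. Removing the positions of the records in chain $c$ divides $\Lambda_c$ into at most $K+1$ *gaps*. The positions of all other records lie below or above the whole of $\Lambda_c$.

A *window* is a set of $w$ consecutive elements of $\Lambda_c$. Let $\bar Y_J$ be the average of $Y^{\mathbf a}(c,\cdot)$ over a window $J$.

For distinct $t,t'$ in a fixed gap, all the moments $\mathbb E[Y^{\mathbf a}(c,t)Y^{\mathbf a}(c,t')]$ lie in one interval $[q,q+1/w]$, with $q\in[0,1]$. If $J,J'$ are windows in this gap, at most $w$ of the $w^2$ pairs in $J\times J'$ have $t=t'$. Hence
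$$
q-1/w\le\mathbb E[\bar Y_J\bar Y_{J'}]\le q+2/w.
$$
This includes the case $J=J'$. Expanding the square gives
$$
\mathbb E[(\bar Y_J-\bar Y_{J'})^2]\le6/w. \tag{14}
$$

*Fraction of flagged sites.* Consider a site at distance more than $w$ from all records in chain $c$. If its two windows exist, they lie in one gap. By (14), the site is flagged with probability at most $6/(w\theta^2)$. There are at most $K(2w+1)$ other sites. The first conclusion follows from (12).

*Proof of (6).* Call $\mathbf a$ *spread* if the records in chain $c$ are at mutual distance more than $w$, and each has at least $w$ elements of $\Lambda_c$ on either side. This fails with probability at most
$$
\binom K2\frac{2w+1}\lambda+\frac{2Kw}\lambda\le\frac{2K^2w}\lambda.
$$

Fix a spread $\mathbf a$. Let $G$ be the event that no record in chain $c$ is flagged, and let $J_*$ be the last window of $\Lambda_c$.

Any window $J$ inside a gap can be joined to $J_*$ by at most $K+1$ moves within a gap and at most $K$ moves across a record. A move across a record passes from the window just before it to the window just after it. On $G$, each such move changes the average by at most $\theta$. Using (14) for the other moves,
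$$
\mathbb E\big[|\bar Y_J-\bar Y_{J_*}|\,\mathbb 1_G\big]\le(K+1)\sqrt{6/w}+K\theta. \tag{15}
$$

All positions in $J_*$ exceed those of the records in chain $c$. By (5), $\bar Y_{J_*}$ is at least $v$ plus an average of $w$ martingale differences bounded by one. That average has second moment at most $1/w$, so
$$
\mathbb E[\bar Y_{J_*}\mathbb 1_G]\ge v\Pr[G]-1/\sqrt w. \tag{16}
$$

Disjoint windows inside the gaps cover all but at most $(K+1)w$ elements of $\Lambda_c$. Since $Y^{\mathbf a}\ge0$, inequalities (15) and (16) show that the expected average over $\Lambda_c$ is at least
$$
v\Pr[G]-(K+2)\sqrt{6/w}-K\theta-(K+1)w/\lambda.
$$
Averaging over $\mathbf a$ loses at most a further $2K^2w/\lambda$ for the lists that are not spread. By (12), the total error is at most $\alpha$. ∎

## Appendix D: Proof of Theorem 1

For a finitely supported prior $\pi$ on tasks in dimension $d$, define
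$$
\gamma(\pi)=\inf_{\text{rule}}\mathbb E_{\sigma\sim\pi}[e(\text{rule},\sigma)].
$$
We use the minimax identity
$$
\mathcal E_0(d)=\sup_\pi\gamma(\pi). \tag{17}
$$
To verify it, identify a rule with the map that assigns a distribution on $\hat{\mathcal Y}$ to each training set and test input. These maps form a compact convex set in the product of the weak topologies. For each task, the excess loss is continuous and affine on this set. The minimax theorem gives (17) on every finite set of tasks, and the finite intersection property extends it to the whole class.

**Lemma 2.** *Let $\sigma_{c,t}$, for $c\in[n]$ and $t\in\mathbb N$, be independent with law $\pi$. Let $\tau_{c,t}=A_{c,t}\sigma_{c,t}$, where $A_{c,t}:\mathbb R^d\to\mathbb R^D$ is an injective linear map determined by $\sigma_{c,1},\dots,\sigma_{c,t-1}$. Suppose that every finite set of these tasks is always $\eta$-shared. Then every system satisfies*
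$$
\sup_{P_T\ \eta\text{-shared}}\mathbb E[e(U,T)]\ge\gamma(\pi)-\mu/n.
$$
*If $\pi$ is supported on well-specified tasks, the right-hand side may be replaced by $\gamma(\pi)(1-\mu/n)$.*

*Proof:* For the first assertion, take $g=\mathrm L$ and $v=\gamma(\pi)+\mathbb E_\pi[b(\sigma)]$. For the second, take $g=e$ and $v=\gamma(\pi)$. In both cases, $g$ and $v$ lie in $[0,1]$ for the tasks considered.

For fixed $u$ and injective $A$, applying $A$ to all inputs and then running the base-learner defines a rule in dimension $d$. Hence
$$
\mathbb E_{\sigma\sim\pi}[g(u,A\sigma)]\ge v. \tag{18}
$$

For a list $\mathbf a$ of $K=N$ sites, let $U^{\mathbf a}$ be the output of the meta-learner on data drawn from $\tau_{a_1},\dots,\tau_{a_N}$. Set
$$
Y^{\mathbf a}(c,t)=g(U^{\mathbf a},\tau_{c,t}).
$$
If $t$ exceeds the position of every record in chain $c$, then $\sigma_{c,t}$ is independent of $(U^{\mathbf a},\sigma_{c,1},\dots,\sigma_{c,t-1})$. Thus (18) implies (5).

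Apply Proposition 2. Consider the random environment that is uniform on the names $(c,t)$ with $t\in\Lambda_c$, where the name $(c,t)$ carries the task $\tau_{c,t}$. This environment takes finitely many values, all $\eta$-shared. Given the environment, whether a name is flagged depends only on $U$, so flagging is a test.

The false-positive rate of this test has mean at most $\alpha$ over the environment. It therefore exceeds $\sqrt\alpha$ with probability at most $\sqrt\alpha$. Consequently, the expected number of flagged records is at most $\mu(\sqrt\alpha)+N\sqrt\alpha$.

The number of chains containing a flagged record is at most the number of flagged records. Averaging (6) over $c$ gives
$$
\mathbb E[g(U,T)]\ge v\Big(1-\frac{\mu(\sqrt\alpha)+N\sqrt\alpha}n\Big)-\alpha,
$$
where the expectation includes the environment. When $g=\mathrm L$, subtract $\mathbb E[b(T)]=\mathbb E_\pi[b(\sigma)]$ and use $v\le1$. In either case, some value of the environment has excess loss at least the mean. Let $\alpha\to0$. ∎

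To prove the theorem, let $d=\lfloor D/n\rfloor$, and fix $\pi$ and $\eta>0$. Take $n$ independent sequences from Proposition 1, and embed them in $n$ disjoint blocks of $d$ coordinates.

Any finite set of the resulting tasks is $\eta$-shared. Indeed, choose a suitable $k\times d$ matrix for each sequence, place these matrices side by side, and add zero columns if necessary.

Lemma 2 now applies. Since $\pi$ and $\eta$ are arbitrary, (17) gives (2) and (3).

If all $\mathsf I_i$ are finite, Lemma 1 gives $\mu=0$. Then (2) with $n=1$ gives $\mathcal E\ge\mathcal E_0(D)$. A constant $U$, combined with a minimax rule, gives the reverse inequality in (4). ∎

## Appendix E: Proof of Theorem 2

*Lower bounds.* By Lemma 1, each constraint implies $\mu\le j$. For the two noisy classes, we use only priors on well-specified tasks, which suffice for (7).

First, embed a prior in dimension $k$ into the first $k$ coordinates, and use it as the environment. It is $0$-shared, with $B=[I\ 0]$. For each fixed $u$ the base-learner is a rule, so (17) gives
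$$
\mathcal E\ge\mathcal E_0(k). \tag{19}
$$

Let $q=\max\{1,\lceil2j/k\rceil\}$. If $q>D$, then $D/(k+j)\le2$, and (19) suffices. Otherwise, put
$$
d=\lfloor D/q\rfloor\ge\frac{kD}{4(k+j)}.
$$

Use Proposition 1 for one-dimensional representations to construct $n=kq$ independent sequences in dimension $d$, indexed by $(i,l)\in[k]\times[q]$. Embed sequence $(i,l)$ in the $l$th block of coordinates. For every representation dimension, $b(\tau)$ is the loss of the best halfspace.

Any finite set of these tasks is $\eta$-shared by a $k\times D$ matrix. To construct it, put the row vector that serves sequence $(i,l)$ in row $i$ and block $l$. Tasks in that sequence use heads that read only coordinate $i$.

Since $\mu/n\le1/2$, Lemma 2 gives $\mathcal E\ge\gamma(\pi)/2$. Optimizing over $\pi$, and using (7) and (19), proves both lower bounds.

*The meta-learner.* Now put $n=\lfloor j\rfloor+1$. For (a) and (b), let $U$ consist of the first $n-1$ data sets. Given $(\tilde Z,S)$, it is determined by $n-1$ bits of $R$. It is also independent of the other data sets. For (c), store a uniformly random subset of $n-1$ data sets. A given data set is used with probability at most $j/N$, so this meta-learner is $(0,j/N)$-private.

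Let $\mathcal G_n$ be the class of functions $(i,x)\mapsto f_i(Bx)$ on $[n]\times\mathbb R^D$. By [4], its VC dimension $V_n$ is $n(D+1)$ for $n\le k$, and $\Theta(kD+kn)$ for $n>k$. Therefore
$$
\frac{V_n}n=O\Big(k+\frac{kD}{k+j}\Big). \tag{20}
$$

*Realizable tasks.* It suffices to treat $0$-shared environments. In an $\eta$-shared environment, condition each task on the event that its best classifier $f\circ B$ is correct. This gives a $0$-shared environment, and changes the expected loss of any system by at most $(NM+M+1)\eta$.

We use the one-inclusion theorem [25]. For a set of binary vectors of VC dimension at most $V$, there is a method that predicts any coordinate from all the others and, for every vector in the set, errs on at most $V$ coordinates.

The base-learner forms an $n\times M$ array. Its rows are the stored data sets and one new row, consisting of $M-1$ training samples and the test input. It randomly permutes the rows and the entries within each row. It then applies the one-inclusion method to the labelings of the array by $\mathcal G_n$, predicting $0$ if no labeling is consistent.

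The full labeled array is exchangeable under these permutations. Hence the test position is uniform and independent of the permuted array, and the expected error is at most
$$
V_n/(nM). \tag{21}
$$

*Arbitrary tasks.* The base-learner randomly orders the $n-1$ stored data sets and its own. It minimizes the empirical loss over $\mathcal G_n$, and returns the component belonging to its own data set.

Given the tasks, the $nM$ samples are independent. Symmetrization and the Rademacher bound for VC classes [27, Chs. 4 and 5] show that the expected average test loss exceeds the best in $\mathcal G_n$ by $O(\sqrt{V_n/(nM)})$. In an $\eta$-shared environment, this best value is at most the average of $b(\tau)$ over the $n$ tasks, plus $\eta$. By exchangeability, the expected loss on the new task equals the expected average loss.

Together with (20) and $\mathcal E\le1$, these estimates give both upper bounds. ∎

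## Appendix F: Proofs of Theorem 3 and Corollary 1

### Lower bound

We use $kD$ chains $c=(i,l)\in[k]\times[D]$. Draw independent thresholds $\vartheta_c$ uniformly from $[1,2]$, and write $\vartheta$ for their collection. Let $s_{c,t}$ be the $t$th query of a binary search for $\vartheta_c$. Attach to the site $(c,t)$ the sample
$$
x_{c,t}=s_{c,t}\mathbf e_l,\qquad y_{c,t}=\mathbb 1\{s_{c,t}\ge\vartheta_c\},
$$
where $\mathbf e_l$ is the $l$th coordinate vector. The labels $y_{c,t}$ are independent fair bits, and $x_{c,t}$ is determined by the earlier labels in its chain. Add a dummy chain, all of whose sites carry the sample $(0,0)$.

Let $\rho=\min\{1,D/(2M)\}$. Given sets $\Lambda_c$, task $i\in[k]$ chooses the dummy chain with probability $1-\rho$, and each chain $(i,l)$ with probability $\rho/D$. It then draws a uniform position from the corresponding set. The environment is uniform on these $k$ tasks. It is realizable and $0$-shared, with $B_{il}=1/\vartheta_{(i,l)}$ and heads $\mathbb 1\{z_i\ge1\}$.

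We choose the sets by Proposition 2, with $K=NM+kM$ records. The first $NM$ records form the meta-training data and produce $U$. The others form one adaptation set for each task $i$, from which the base-learner produces $W_i$. For $c=(i,l)$, put
$$
Y^{\mathbf a}(c,t)=\mathbb 1\{W_i(x_{c,t})\ne y_{c,t}\}.
$$
On the dummy chain, put $Y^{\mathbf a}=1$. Beyond the last record in a non-dummy chain, each label is independent of $W_i$ and of the earlier labels. Thus (5) holds with $v=1/2$.

Now draw the records as the environment prescribes, and let $\nu$ be the expected number of flagged meta-training records. A given non-dummy chain contains an adaptation record with probability at most $M\rho/D\le1/2$. Summing (6) over these chains gives
$$
\mathcal E\ \ge\ \rho\Big(\frac14-\frac\nu{2kD}-\alpha\Big). \tag{22}
$$

It remains to bound $\nu$. Generate the meta-supersample together with the sites of its samples. Given $\vartheta$ and $\tilde Z$, these sites are independent of $(U,R,S)$, so they may be added to the conditioning. An observer who knows $U$ and $\vartheta$ can simulate the adaptation sets and compute the flags.

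Given $R$, this observer estimates each bit $S_i^j$ by choosing the only flagged sample of its pair, and abstains if there is no such sample. Given the chains, the position of the unselected sample is uniform and independent of the flags. It is therefore flagged with probability at most $\alpha$. Applying the argument for (10) to the $NM$ independent bits,
$$
\mathsf C_{RS}\ge I(U;S\mid\tilde Z,R,\vartheta)\ge\nu-NM(\alpha+h(\alpha)).
$$
Substitute this into (22) and let $\alpha\to0$ to obtain (8).

### Upper bound

As in Appendix E, it suffices to bound the loss on $0$-shared environments. Apply (21) with $D+1$ rows of length $m=O(k)$, choosing $m$ so that the error is at most $1/16$. This gives a *weak learner* that uses $D$ stored rows and at most $m$ samples of its own. Its random permutations are drawn once and used for all test inputs.

Let $r=\lceil2\log(2M)\rceil$. The hyperparameter is $U=(\kappa_1,\dots,\kappa_r)$, where each $\kappa_t$ consists of $D$ rows of $m$ samples.

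*Base-learner.* Give each of the $M$ training samples weight one. In round $t=1,\dots,r$, do the following.

1. Normalize the current weights to obtain a distribution $p_t$.
2. Run the weak learner on $\kappa_t$ and $m$ independent samples from $p_t$, obtaining a classifier $h_t$.
3. Multiply the weight of each training sample by $4$ if $h_t$ errs on it, and by $1/4$ otherwise.

Return the majority vote of $h_1,\dots,h_r$. Let $\Psi_t\in[4^{-t},4^t]$ be the average weight after round $t$. A training error of the majority vote implies $\Psi_r\ge1/M$.

*Meta-learner.* To construct a row of $\kappa_t$, take the next unused data set and run $t-1$ rounds of the base-learner on it. Accept it with probability $\Psi_{t-1}/4^r$, which is at least $16^{-r}$. On acceptance, draw the row from its distribution $p_t$. Otherwise, try the next data set.

*Training loss.* Suppose first that data sets are unlimited. Given $\kappa_1,\dots,\kappa_{t-1}$, the accepted distributions are independent. Their common law is the law of $p_t$ for a fresh data set, reweighted by $\Psi_{t-1}$. This law is a realizable $0$-shared environment, because reweighting creates no new samples.

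Let $\epsilon_t$ be the error of $h_t$ under $p_t$ on a fresh data set. The guarantee of the weak learner for the reweighted environment gives
$$
\mathbb E[\Psi_{t-1}\epsilon_t]\le\mathbb E[\Psi_{t-1}]/16.
$$
Since $\Psi_t\le\Psi_{t-1}(1/4+4\epsilon_t)$, it follows that $\mathbb E[\Psi_r]\le2^{-r}$. The probability of any training error on a new task is therefore at most $M2^{-r}\le1/M$.

The expected number of data sets used is at most $rD16^r$. Stop after $N_0=MrD16^r$ data sets, and return a fixed default value if the construction is unfinished. This happens with probability at most $1/M$. The probability of a training error is thus at most $2/M$.

*Information.* Given $\tilde Z$, every non-default value of $U$ is specified by $rDm$ indices among at most $4N_0M$ samples. For every environment, its conditional entropy is therefore at most
$$
1+rDm\log(4N_0M)=O\big(kD\log(2M)\log(2MD)\big).
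$$
This bounds $\mathsf C_{RS}$. Given $U$ and the data-independent permutations, $W$ is specified by $rm$ of its training samples. Its CMI given $U$ is consequently at most $rm\log(2M)$.

*Test loss.* We use the sample compression argument [28]. Assume $M\ge2rm$, since otherwise the claimed bound is trivial for large $C$. Condition on $U$, the permutations and the new task. A union bound over the $M^{rm}$ lists of indices gives
$$
\Pr[W\text{ has no training error and has test loss above }x]\le M^{rm}\exp(-xM/2).
$$
Integrating the minimum of this bound and one, and adding $2/M$, gives $\mathcal E=O(k\log^2(2M)/M)$. ∎

### Proof of Corollary 1

Let $g_l=\nabla_xF(x_l;\beta_0)$. By the implicit function theorem, for small $s$ and for $\beta$ near $\beta_0$, the label of $x_l+sg_l$ is $\mathbb 1\{s\ge\vartheta_l(\beta)\}$. Here $\vartheta_l$ is continuously differentiable, and
$$
\nabla\vartheta_l(\beta_0)=-\nabla_\beta F(x_l;\beta_0)/\|g_l\|^2.
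$$
Fix a small $s<0$, and shrink the neighborhood of $\beta_0$ so that $x_1+sg_1$ has label $0$ throughout it. This point serves as the dummy sample.

The gradients above are linearly independent, so the image of this neighborhood under $(\vartheta_1,\dots,\vartheta_m)$ contains a box around the origin. Draw the thresholds uniformly from a sufficiently small such box. The proof of (22), with one task and $m$ non-dummy chains, bounds the worst-case error below by
$$
\min\Big\{1,\frac m{2M}\Big\}\Big(\frac14-\frac\nu{2m}-\alpha\Big).
$$

Given the thresholds, the site of a fresh sample is independent of $U$. It is flagged with overall probability at most $\alpha$. The argument for (9), applied conditionally on the thresholds, shows that each sample of the $i$th data set is flagged with probability at most $(\mathsf I_i+1)/\log(1/\alpha)$. Hence $\nu\to0$ as $\alpha\to0$. ∎
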